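# The Exact Bit Complexity of Federated Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several clients sample disjoint sets of bandit arms, and a server must answer a question about the arm means that has finitely many possible answers. We determine how many bits this takes, including the leading constant, near a generic point of any smooth decision boundary. At high confidence, resolving all instances at distance at least $\Delta$ from the boundary costs client $i$ exactly $(\kappa_i+o(1))\log_2(1/\Delta)$ bits. The integer $\kappa_i$ is read off from the rank of a bordered mixed Hessian, and it can be far smaller than the number of arms. One algorithm, `Fed-PROBE`, attains these rates for all clients simultaneously, without knowing $\Delta$ and with near-centralized sample complexity. It also tolerates any Byzantine minority in each group of replicated clients. We further determine each client's trade-off between bits and error probability. Finally, we show that at constant confidence, $o(\log(1/\Delta))$ bits suffice only for questions that reduce, as best-arm identification does, to the sign of a sum of local scores.

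## 1 Introduction

Mitra, Pappas and Hassani [1] introduced a federated best-arm identification problem in which each client can sample only its own arms. Local computation is very effective there: a client can replace its whole arm-set by a single number, the mean of its best arm. They asked which other cooperative learning problems behave this way, and conjectured that similar results hold whenever the answer lies in a finite set. They also suggested that the information exchanged should scale with the logarithm of the inverse gap, and asked what can be achieved with a fixed communication budget. These are parts of one question.

*Given an arbitrary question about distributed arm means, exactly how many bits must each client exchange?*

We answer it for smooth decision boundaries, as the gap tends to zero. Two examples show the range of possible behavior.

**Applications in Sensor Networks:** Each of several stations measures the entries of a symmetric $m\times m$ matrix. The server asks whether the top eigenvalue of the sum exceeds a threshold. Each station has $m(m+1)/2$ unknowns, but its optimal cost is $m\log_2(1/\Delta)$ bits.

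**Applications in Recommendation Systems:** One client measures the traffic in $m$ market segments, and another measures their conversion rates. The server asks whether total conversions exceed a target. The answer is one bit, yet at high confidence nothing improves asymptotically on sending all $m$ means at full precision.

### 1.1 Contributions

• **An exact characterization.** We define the *interaction rank* $\kappa_i$ of client $i$. Theorem 1 shows that $(\kappa_i+\eta)\log_2(1/\Delta)+O(1)$ bits suffice for every $\eta>0$, simultaneously for all clients and at every error probability $\delta$. Theorem 2 shows that when $\delta\le\Delta$, every algorithm needs $\kappa_i\log_2(1/\Delta)-O(1)$ bits. The lower bound allows unlimited samples, rounds and shared randomness.

• **The fixed-budget trade-off.** For general $\delta$, the least budget that suffices for a client with $\kappa_i\ge1$ is
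$$(\kappa_i-1)\log_2\frac1\Delta+\min\Big\{\log_2\frac1\delta,\ \log_2\frac1\Delta\Big\},$$
up to an arbitrarily small multiple of $\log_2(1/\Delta)$ (Theorems 2 and 3).

• **A dichotomy.** At constant confidence, the total cost is $O(\log\log(1/\Delta))$ if the boundary is locally the zero set of a sum of client scores. Otherwise it is $\Omega(\log(1/\Delta))$ (Theorem 4).

• **Robustness.** The upper bounds of Theorem 1 persist when each arm-set is held by $2f+1$ clients, of whom $f$ may lie or stay silent (Theorem 5).

### 1.2 Related Work

• **Federated best-arm identification.** The algorithm of [1] sends $O(\log(1/\Delta))$ bits per round, and its number of rounds depends on a heterogeneity index. Later papers study the trade-off between samples and communication in several best-arm models [2–5]. We know of no earlier result that gives the leading constant for a general class of identification problems.

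• **Hessian rank and real-valued messages.** Abelson [6] showed that the rank of a mixed Hessian lower-bounds the number of smooth real-valued messages needed to compute a function. Bordered mixed Hessians play the same role in mechanism design [7], and algebraic versions appear in [8, 9]. The rank invariant is therefore classical. Those arguments differentiate the messages, so they do not apply to bits. In the real-valued model the bound can also be far from tight [10], and Grigoriev [8] asked whether rank yields any upper bound for polynomials. We show that for bits at finite precision, rank gives the exact answer.

• **Bit complexity.** Comparing $n$-bit numbers, or finding the sign of their sum, takes $O(\log n)$ randomized bits for a fixed number of players [11, 12]. For particular low-dimensional inner-product problems, Fourier-analytic discrepancy bounds show that a constant fraction of the precision must be sent [13, 14]. These are the closest precursors of Theorem 2, which covers all smooth boundaries and is sharp in both $\Delta$ and $\delta$.

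• **Borrowed techniques.** Encoding the increments of a convergent iteration goes back to Tsitsiklis and Luo [15]. Lemma 1 uses the classical method of characteristics. Lemma 3 is a form of the $L^2$ estimate for averaging operators with rotational curvature [16]. Lemma 5 adapts an argument of Christ [17], and the separability criteria in Appendix D are differential versions of classical ones from utility theory [18]. We prove all five lemmas in the form we need.

## 2 Problem Formulation

There are $N\ge2$ clients and a server. Client $i$ has $d_i$ arms, with independent rewards in $[0,1]$ and mean vector $\theta_i$. Write $\theta=(\theta_1,\dots,\theta_N)\in[0,1]^d$. Throughout, $|\cdot|$ denotes the maximum norm of a vector and $\log$ has base 2.

A *question* is a known non-constant map $a$ from $[0,1]^d$ to a finite set. Its *decision boundary* $\Gamma$ is the set of points at which $a$ is not locally constant. The *gap* of an instance is $\Delta(\theta)=\operatorname{dist}(\theta,\Gamma)$. For best-arm identification, this is half the difference between the two largest means.

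Each client has a private link to the server. The bits already sent on a link determine whose turn it is to speak on it. Arrival times and arrival order carry no information. The parties may share random bits. Let $B_i$ be the number of bits that cross link $i$, counting both directions.

**Problem 1 (Federated Identification).** Given $\delta\in(0,1)$, design an algorithm with small $B_1,\dots,B_N$ that is *$\delta$-PAC*: on every instance with positive gap, the server outputs $a(\theta)$ with probability at least $1-\delta$.

As in [1], resource bounds must hold at the same confidence as correctness. We call budgets $b_1,\dots,b_N\in[0,\infty]$ **$(U,\Delta,\delta)$-feasible** if some algorithm satisfies
$$\mathbb P\big(\text{the output is }a(\theta)\text{ and }B_i\le b_i\text{ for all }i\big)\ge1-\delta$$
on every instance with $\theta\in U$ and $\Delta(\theta)\ge\Delta$. This algorithm may depend on $U$, $\Delta$ and $\delta$.

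A point of $\Gamma\cap(0,1)^d$ is **smooth** if, near it, there is a $C^\infty$ function $F$ with $\nabla F\ne0$ such that $a$ takes one value on $\{F>0\}$ and a different value on $\{F<0\}$. We call $F$ a *defining function*.

**Comparison with best-arm identification:** In [1], a client knows in advance which summary of its arms matters. For a general question, the right summary depends on the other clients' means. It must be found interactively, and the bits spent finding it count too.

## 3 Federated Probing

**Example.** Two clients have arms whose means are the coefficients of strongly convex curves $f_1(z)$ and $f_2(z)$, with $z\in\mathbb R$. The question is whether $\min_z(f_1+f_2)<c$. The server proposes points $z$, and the clients return values and slopes. Errors near the minimizer enter quadratically, so points and slopes need only precision $\sqrt\Delta$, while values need precision $\Delta$. If no digit is sent twice, each link carries $(\frac12+\frac12+1)\log(1/\Delta)$ bits, however many coefficients there are.

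Near a generic boundary point, every question has a similar description, which we call a **chart**. A chart consists of a closed ball of radius $\rho$ around that point, a defining function $F$, constants $q,L,D$, and three kinds of smooth maps:

- A *score* $A_i(\theta_i,z_i)\in\mathbb R$, which client $i$ evaluates at a *probe* vector $z_i$.
- A *surrogate map* $\sigma_i(z_i,u_i,p_i)$, which returns a mean vector whose score at $z_i$ has value $u_i$ and $z$-gradient $p_i$.
- A *probe map* $\zeta=(\zeta_i)_i$, which assigns probes to an instance.

The charts depend only on the question and on a parameter $\eta>0$. Appendix A constructs a countable list of them.

**Algorithm 1: `Fed-PROBE`**

*Phase I: Locating the instance.* For $t=1,2,\dots$:

1. Each client reports $\theta_i$ with tolerance $2^{-t}$. Let $Q_t$ be the set of instances within $2^{-t}$ of the reports.
2. If $a$ is constant on $Q_t$, the server outputs its value. Otherwise, if $Q_t$ lies in the ball of one of the first $t$ charts, the server announces such a chart and starts Phase II.

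*Phase II: Probing.* Put $h_k=\rho q^k$ and $z^0=0$. For $k=0,1,\dots$:

3. The server sends $z_i^k$ to client $i$.
4. Client $i$ reports $u_i^k\approx A_i(\theta_i,z_i^k)$ with tolerance $h_kh_{k+1}$, and $p_i^k\approx\nabla_zA_i(\theta_i,z_i^k)$ with tolerance $h_{k+1}$.
5. The server forms $\tilde\theta^k=\sigma(z^k,u^k,p^k)$. If $|F(\tilde\theta^k)|>Dh_k^2$, it outputs the answer indicated by the sign of $F(\tilde\theta^k)$.
6. Otherwise, it sets $z^{k+1}$ to $\zeta(\tilde\theta^k)$ rounded to multiples of $h_{k+1}$.

Only the clients on which $F$ depends take part in Phase II. If there is just one, it keeps halving its estimation error until it knows the sign of $F$, and sends that sign. Undefined quantities, which arise only after a failed estimate, are replaced by zero.

**Local Sampling:** To make its $j$-th estimate of $\theta_i$, with accuracy $\epsilon$, a client pulls each of its arms
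$$\big\lceil\ln(4dj^2/\delta)/(2\epsilon^2)\big\rceil$$
fresh times. It uses $\epsilon=2^{-t}/6$ in Phase I and $\epsilon=h_kh_{k+1}/(6L)$ in Phase II. A report with tolerance $\tau$ is the plug-in value rounded to the nearest multiple of $\tau/3$.

**Encoding Strategy:** Every number is sent as an integer offset on its grid, measured from a rounded prediction. The predictions for $z_i^{k+1}$, $p_i^{k+1}$ and $u_i^{k+1}$ are, respectively,
$$z_i^k,\qquad p_i^k,\qquad u_i^k+p_i^k\cdot(z_i^{k+1}-z_i^k).$$
All other predictions are zero. An offset $n$ is sent with a prefix code of length $\log(|n|+2)+O(\log\log(|n|+4))$ [19].

## 4 Performance Guarantees for `Fed-PROBE`

### 4.1 A Notion of Interaction Rank

**Definition 1 (Interaction Rank).** Let $I$ be a nonempty proper subset of the clients. Write $x$ for their means and $y$ for the remaining means. At a smooth point, define
$$\kappa_I=\operatorname{rank}\begin{pmatrix}0&F_y^{\top}\\F_x&F_{xy}\end{pmatrix}-1,\qquad\kappa_i=\kappa_{\{i\}}.$$

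Two defining functions differ by a nonvanishing factor. On $\Gamma$, this changes the matrix only by row and column operations, so $\kappa_I$ is well defined. If $F_x$ and $F_y$ are nonzero, then $\kappa_I-1$ is the rank of the bilinear form $F_{xy}$ on $F_x^\perp\times F_y^\perp$.

A smooth point is **regular** if, on some neighborhood of it in $\Gamma$, each $\kappa_i$ is constant and each $\nabla_{\theta_i}F$ vanishes everywhere or nowhere. Since rank is lower semicontinuous, regular points are open and dense among smooth points. If $F$ is analytic, the exceptions have surface measure zero.

| Question | Arms per client | $\kappa_i$ |
|---|---|---|
| Best arm, with the two leaders at different clients | any | 1 for these clients, 0 for the rest |
| Is $\langle\theta_1,\theta_2\rangle>c$, where $c>0$? | $m$ | $m$ |
| Is $\lambda_{\max}(\sum_iX_i)>c$? | $m(m+1)/2$ | $m$ |
| Is $\min_{z\in\mathbb R^m}\sum_if_i(\theta_i,z)<c$? | any | at most $m+1$ |

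In the second row, $F_{xy}$ is the identity, which is nondegenerate on $\theta_2^\perp\times\theta_1^\perp$. In the third, we assume that the top eigenvalue is simple. In an eigenbasis $(v_k)$ the form is
$$(E,E')\mapsto2\sum_{k\ge2}\frac{(v_1^\top Ev_k)(v_1^\top E'v_k)}{\lambda_1-\lambda_k},$$
and it has rank $m-1$ on $\{v_1^\top Ev_1=0\}$. In the fourth, we assume that $f=\sum_if_i$ is smooth and strongly convex in $z$. Then $F_{xy}=-f_{xz}f_{zz}^{-1}f_{zy}$ has rank at most $m$.

### 4.2 Main Results and Discussion

**Theorem 1.** *For every $\eta>0$, the charts can be chosen so that `Fed-PROBE` is $\delta$-PAC for every $\delta$ and has the following property. Each regular point $\theta^\circ$ has a neighborhood $U$ and a constant $C$, both independent of $\delta$, such that on every instance $\theta\in U$ with gap $\Delta>0$, the following hold with probability at least $1-\delta$.*

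- **(Consistency)** *The output is $a(\theta)$.*
- **(Communication-Complexity)** *For every client $i$,*
$$B_i\le\big(\kappa_i(\theta^\circ)+\eta\big)\log\frac1\Delta+C.$$
- **(Sample-Complexity)** *Each client makes at most $C\Delta^{-2}\big(\log\frac1\delta+\log\log\frac4\Delta\big)$ pulls.*

For the converse, define
$$\beta(\kappa,\Delta,\delta)=(\kappa-1)\log\frac1\Delta+\min\Big\{\log\frac1\delta,\ \log\frac1\Delta\Big\}.$$

**Theorem 2.** *Let $\theta^\circ$ be a smooth point, and let $I$ be a set of clients with $F_x\ne0$ and $F_y\ne0$ at $\theta^\circ$. For every neighborhood $U$ of $\theta^\circ$ and every $\delta_0<1/2$, there is a constant $C$ such that, for all $\Delta\in(0,1)$ and $\delta\in(0,\delta_0]$, all $(U,\Delta,\delta)$-feasible budgets satisfy*
$$\sum_{i\in I}b_i\ge\beta\big(\kappa_I(\theta^\circ),\Delta,\delta\big)-C.$$

At a regular point, the gradient condition holds for $I=\{i\}$ whenever $\kappa_i\ge1$. The two theorems therefore determine the whole rate region at high confidence.

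**Corollary 1.** *Let $\theta^\circ$ be regular, let $0<\delta\le\Delta$, and consider budgets $b_i=R_i\log(1/\Delta)$ with fixed $R_i\ge0$.*

- *If $R_i>\kappa_i$ for every $i$, they are feasible on some neighborhood of $\theta^\circ$ for all small $\Delta$.*
- *If $R_i<\kappa_i$ for some $i$, then on every neighborhood they are infeasible for all small $\Delta$.*

• **(Benefit of Local Computation)** Sending all local means costs $d_i\log(1/\Delta)$ bits. Local computation reduces $d_i$ to exactly $\kappa_i$.

• **(Finite Answer Sets)** The second row of the table has two answers and $\kappa_i=d_i$. So a finite answer set does not by itself give the savings observed in [1], and this reading of the conjecture in [1] fails.

• **(Cost in Samples)** Near $\theta^\circ$, a Bernoulli instance has an alternative with a different answer at divergence $O(\Delta^2)$ per pull. By the standard change of measure, even a centralized algorithm needs $\Omega(\Delta^{-2}\log(1/\delta))$ pulls for $\delta\le1/4$. Theorem 1 matches this order up to the iterated logarithm.

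**Remark 1.** The question and $N$ are fixed while $\Delta\to0$. The constants depend on the question, the point $\theta^\circ$ and $\eta$. We make no claim about running time.

**Proof Sketch:** Constant interaction rank forces the boundary to solve a Hamilton–Jacobi system whose characteristic equations do not involve client $i$'s means. Hence, on the boundary, two mean vectors with the same score and slope at the correct probe are interchangeable. The surrogate iteration then contracts as fast as we wish, and errors in the probe affect the decision only to second order.

For the converse, a short protocol gives a low-rank approximation of $\operatorname{sign}F$. We filter out its low frequencies and test it against an oscillating kernel of small operator norm.

## 5 Identification under a Fixed Communication Budget

Theorem 2 is also tight at lower confidence.

**Theorem 3.** *Let $\theta^\circ$ be regular, fix a client $i$ with $\kappa_i\ge1$, and let $\eta>0$. There are a neighborhood $U$ and a constant $C$ such that, for all $\Delta,\delta\in(0,1)$, the following budgets are $(U,\Delta,\delta)$-feasible:*
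$$b_i=\beta(\kappa_i,\Delta,\delta)+\eta\log\frac1\Delta+C,\qquad b_j=(\kappa_j+\eta)\log\frac1\Delta+C\quad(j\ne i).$$
*If $N=2$, both clients can use the smaller budget simultaneously.*

A budget of $R\log(1/\Delta)$ bits on link $i$ thus has three regimes.

| Budget | Best worst-case error near $\theta^\circ$, as $\Delta\to0$ |
|---|---|
| $R<\kappa_i-1$ | tends to $1/2$ |
| $\kappa_i-1<R<\kappa_i$ | $\Delta^{R-\kappa_i+1}$, up to an arbitrarily small change of exponent |
| $R>\kappa_i$ | arbitrarily small, given enough samples |

This answers the fixed-budget question of [1] near every regular point.

We next identify the questions that are as cheap as best-arm identification. Call a smooth point **separable** if the boundary near it has a defining function of the form $\sum_i\varphi_i(\theta_i)$.

**Theorem 4.** *Let $\theta^\circ$ be regular, and fix $\delta\in(0,1/2)$.*

- *If $\theta^\circ$ is separable, a total budget of $O(\log\log(1/\Delta))$ is feasible on some neighborhood as $\Delta\to0$.*
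- *Otherwise, for every neighborhood $U$ there is a constant $C$ such that all $(U,\Delta,\delta)$-feasible budgets satisfy $\sum_ib_i\ge\frac1{168}\log\frac1\Delta-C$.*

Rank alone does not give this result. With three clients holding one arm each, every interaction rank is at most 1, but the boundary need not be separable.

## 6 Robust Federated Identification

Suppose now that each arm-set is held by a group of at least $2f+1$ clients. At most $f$ clients in each group are Byzantine. They know everything, may collude, and may never reply.

**Description of `Robust Fed-PROBE`:** The server queues every request for every member of the group. It waits for $f+1$ reports whose pairwise differences, in each coordinate, are at most two thirds of the tolerance. It then uses any one of them. For a one-bit report, it waits for $f+1$ equal bits. In the sample sizes, $d$ is replaced by the number of client–arm pairs.

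**Theorem 5.** *`Robust Fed-PROBE` satisfies Theorem 1, with the bit and sample bounds holding for every honest client.*

**Discussion:** The algorithm of [1] uses $3f+1$ clients per group to cope with silence. Here $2f+1$ suffice, for every question, and the leading communication constant is unchanged.

## 7 Conclusion and Future Work

Near a regular point, one integer per client determines the communication cost of identification. Three questions remain open.

- For $N\ge3$ and $\delta\gg\Delta$, we found each client's optimal budget, but not the set of budgets that are jointly feasible.
- We have not characterized corners of the boundary or points where the rank drops.
- Our bit bounds hold with probability $1-\delta$. We do not know whether $\kappa_i$ is also optimal for the expected number of bits as $\delta\to0$.

## Appendix A: Proof of Theorem 1

Steps 1 and 2 construct a chart at a regular point $\theta^\circ$. Steps 3 and 4 analyze Phase II in that chart. Step 5 treats Phase I. All geometric statements are local near $\theta^\circ$, and $c,C$ denote positive constants that may change from line to line.

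Write $\Gamma$ as a graph over all but one coordinate. This gives a defining function $F$ and a signed coordinate vector $\nu$ with $F(\theta+t\nu)=F(\theta)+t$. Hence
$$\pi\theta:=\theta-F(\theta)\nu\in\Gamma,\qquad\Delta(\theta)\le|F(\theta)|.\tag{1}$$

If $\nabla_{\theta_i}F$ vanishes on $\Gamma$, then this $F$ does not depend on $\theta_i$, and $\kappa_i=0$. We discard such clients. If one client remains, its rank is also 0, and it sends a single bit once its estimation error is below $\Delta(\theta)/2$. The claimed bounds for Phase II follow. So assume that at least two clients remain.

### Step 1: Interchangeable mean vectors

**Lemma 1.** *For each $i$ there are smooth maps $A_i(\theta_i,z_i)$ and $\zeta_i:\Gamma\to\mathbb R^{\kappa_i-1}$, with $\zeta_i(\theta^\circ)=0$, such that the following hold for $J_i=(A_i,\nabla_zA_i)$.*

*(i) $A_i(\theta_i^\circ,\cdot)\equiv0$, and $\theta_i\mapsto J_i(\theta_i,z_i)$ is a submersion.*

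*(ii) For $\theta\in\Gamma$, the vector $\nabla_{\theta_i}F(\theta)$ is a nonzero multiple of $(\nabla_{\theta_i}A_i)(\theta_i,\zeta_i(\theta))$.*

*(iii) Let $\theta\in\Gamma$ and $J_i(\theta_i',\zeta_i(\theta))=J_i(\theta_i,\zeta_i(\theta))$. Replacing $\theta_i$ by $\theta_i'$ gives a point $\theta'\in\Gamma$ with $\zeta_j(\theta')=\zeta_j(\theta)$ for all $j$.*

*Proof.* Translate $\theta^\circ$ to the origin and put $x=\theta_i$. Split the other coordinates as $y=(s,v)$, where $s$ is a scalar with $F_s\ne0$. Then $\Gamma=\{s=g(x,v)\}$ with $g_x\ne0$. Applying Definition 1 to $g-s$ gives
$$\kappa_i=\operatorname{rank}\ \partial_x(g,g_v).\tag{2}$$

Since $g_x\ne0$, we can split $v=(z,w)$, with $z\in\mathbb R^{\kappa_i-1}$, so that $x\mapsto(g,g_z)$ is a submersion. Complete $(z,w,g,g_z)$ to a coordinate system on $(x,v)$-space. The rank in (2) is constant, so $g_w$ does not depend on the added coordinates. Thus, for a smooth $H$,
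$$g_w=H(z,w,g,g_z).\tag{3}$$

Fix a small $w$. Put $\mathcal H(t,z,u,p)=w\cdot H(z,tw,u,p)$ and $G(t,z)=g(x,z,tw)$, so that $G_t=\mathcal H(t,z,G,G_z)$. Let $z(t)$ solve
$$\dot z=-\mathcal H_p(t,z,G,G_z).$$
This vector field is $O(|w|)$, so the solution exists for $t\in[0,1]$. Along it, set $u=G$, $p=G_z$ and $m=\nabla_xG$. By the chain rule,
$$\dot z=-\mathcal H_p,\qquad\dot u=\mathcal H-p\cdot\mathcal H_p,\qquad\dot p=\mathcal H_z+\mathcal H_up,\tag{4}$$
and $\dot m=\mathcal H_um$. The system (4) does not involve $x$.

For a point $\theta\in\Gamma$ with coordinates $(x,z,w)$, solve with $z(1)=z$ and define
$$\zeta_i(\theta)=z(0).$$
Define also $A_i(x,z)=g(x,z,0)-g(0,z,0)$. Property (i) is immediate. Property (ii) holds because $m(1)$ is a nonzero multiple of $m(0)$.

For (iii), start the curve for $x'=\theta_i'$ at $\zeta_i(\theta)$. The curves for $x$ and $x'$ give solutions of (4) with the same initial data, so they agree at $t=1$. Hence $g$ and $g_z$ take the same values at $(x,v)$ and $(x',v)$. By (3), so does $g_w$. It follows that $\theta'\in\Gamma$ and $\zeta_i(\theta')=\zeta_i(\theta)$. Moreover, $F_y(\theta')$ and $F_y(\theta)$ are parallel, since both are multiples of $(-1,g_v)$.

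Now let $j\ne i$. By (ii), the vector $(\nabla_{\theta_j}A_j)(\theta_j,z)$ spans the same line at $z=\zeta_j(\theta)$ and at $z=\zeta_j(\theta')$. By (i), this vector and its $z$-derivatives are linearly independent. So the line it spans is a locally injective function of $z$, uniformly in $\theta_j$. Therefore $\zeta_j(\theta')=\zeta_j(\theta)$. ∎

### Step 2: Accuracy of the surrogate

Extend $\zeta$ off $\Gamma$ by $\zeta(\theta)=\zeta(\pi\theta)$. Choose a $\kappa_i$-dimensional affine space through $\theta_i^\circ$ on which $J_i(\cdot,0)$ is a local diffeomorphism. Let $\sigma_i(z_i,u_i,p_i)$ be the nearby point of this space with $J_i(\cdot,z_i)=(u_i,p_i)$. By Lemma 1(i),
$$\sigma(z,0,0)=\theta^\circ\quad\text{for all small }z.\tag{5}$$
We write $A$ and $\nabla_zA$ for the lists of all clients' scores and slopes.

**Lemma 2.** *There are $L\ge1$ and $\rho_0>0$ with the following property. Suppose that $|\theta-\theta^\circ|\le\rho\le\rho_0$, and that*
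$$e_z=|z-\zeta(\theta)|,\qquad e_p=|p-\nabla_zA(\theta,z)|,\qquad e_u=|u-A(\theta,z)|$$
*are at most $\rho_0$. Then $\tilde\theta=\sigma(z,u,p)$ satisfies*
$$|F(\tilde\theta)-F(\theta)|\le\tfrac12|F(\theta)|+L(e_z^2+e_p^2+e_u),\tag{6}$$
$$|\zeta(\tilde\theta)-\zeta(\theta)|\le L\big(\rho e_z+e_p+e_u+|F(\theta)|\big).\tag{7}$$

*Proof.* The maps are Lipschitz in $u$, so we may assume $e_u=0$. Define
$$\Phi(\theta,z,e)=\sigma\big(z,\ A(\theta,z),\ \nabla_zA(\theta,z)+e\big),\qquad E=F\circ\Phi.$$

Let $\theta\in\Gamma$ and $(z,e)=(\zeta(\theta),0)$. Applying Lemma 1(iii) to one client at a time gives
$$E=0,\qquad\zeta(\Phi)=\zeta(\theta).\tag{8}$$
Differentiate the identity $A_i(\Phi_i,z_i)=A_i(\theta_i,z_i)$ in $z$ and in $e$. At $e=0$, the explicit $z$-derivatives on the two sides cancel. Hence $(\nabla_{\theta_i}A_i)(\Phi_i,z_i)$ annihilates both $\partial_z\Phi_i$ and $\partial_e\Phi_i$. By (8) and Lemma 1(ii), so does $\nabla_{\theta_i}F(\Phi)$. Thus $\nabla_{z,e}E=0$ at these points.

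For general $\theta$, Taylor's theorem now gives
$$|E(\pi\theta,z,e)|\le C(e_z^2+|e|^2).$$
Differentiating the same identity in $\theta$ at $(\theta^\circ,0,0)$, and using Lemma 1(ii), gives $\nabla_\theta E=\nabla F$ there. So $|\partial_\nu E-1|\le1/2$ nearby. Integrating from $\pi\theta$ to $\theta$ proves (6).

For (7), let $T=\zeta\circ\Phi$. By (5), $T(\theta^\circ,z,0)=0$ for all $z$, so $|\partial_zT(\theta,z,0)|\le C\rho$. Move successively from $(\theta,z,e)$ to $(\theta,z,0)$, then to $(\theta,\zeta(\theta),0)$, and then to $(\pi\theta,\zeta(\theta),0)$. These moves change $T$ by at most $Ce_p$, $C\rho e_z$ and $C|F(\theta)|$. By (8), the final value is $\zeta(\theta)$. ∎

### Step 3: Correctness of Phase II

Enlarge $L$ so that $\zeta$ and all $J_i$ are $L$-Lipschitz. Put $D=27L^3$. The constant $q\le1/4$ is chosen in Step 4. We then take
$$\rho\le\min\{q/(4D),\ \rho_0/(6L)\},$$
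small enough that the ranks are constant on the part of $\Gamma$ in the chart's ball.

Let $\mathcal E$ be the event that every estimate has its requested accuracy. Samples are fresh, so Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}\frac{\delta}{2j^2}<\delta.$$
On $\mathcal E$, every report is within one third of its tolerance. This step uses only that it is within the full tolerance.

We claim that on $\mathcal E$, in every round,
$$|z^k-\zeta(\theta)|\le5Lh_k.\tag{9}$$
This holds for $k=0$. If it holds in round $k$, then (6) gives
$$|F(\tilde\theta^k)-F(\theta)|\le\tfrac12|F(\theta)|+Dh_k^2.$$
So if the server stops, its sign is correct. If it continues, then
$$\Delta(\theta)\le|F(\theta)|\le4Dh_k^2.\tag{10}$$
In that case, (7) and the choice of $\rho$ give
$$|z^{k+1}-\zeta(\theta)|\le h_{k+1}+L\big(5L\rho h_k+2h_{k+1}+4Dh_k^2\big)\le5Lh_{k+1}.$$
This proves (9).

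By (10), Phase II stops whenever $\Delta=\Delta(\theta)>0$. Its last round $k^*$ satisfies
$$2k^*\log(1/q)\le\log(1/\Delta)+O(1),\tag{11}$$
where the $O(1)$ term depends only on the chart.

### Step 4: Bits and samples

In this step, $C$ does not depend on $q$ or $\rho$. Put $v=z_i^{k+1}-z_i^k$, so $|v|\le Ch_k$ by (9). Since $A_i(\theta_i^\circ,\cdot)\equiv0$, we have $|\nabla_z^2A_i(\theta_i,\cdot)|\le C\rho\le Cq$. Taylor's theorem and the tolerances give
$$|p_i^{k+1}-p_i^k|\le Ch_{k+1},\qquad|u_i^{k+1}-u_i^k-p_i^k\cdot v|\le Ch_kh_{k+1}.$$

The grids for $z_i^{k+1}$, $p_i^{k+1}$ and $u_i^{k+1}$ have meshes $h_{k+1}$, $h_{k+2}/3$ and $h_{k+1}h_{k+2}/3$. So link $i$ carries $2(\kappa_i-1)$ offsets of size at most $C/q$, and one of size at most $C/q^2$. Including a continuation flag, the round costs at most
$$2\kappa_i\log(1/q)+C\log\log(1/q)\le2(\kappa_i+\eta)\log(1/q)$$
bits, once $q$ is small enough. Round 0 has bounded cost. Together with (11), this gives the bit bound for Phase II.

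The requested accuracies decrease geometrically. By (11), the last one is $\Omega(\Delta)$, and there are $O(\log(2/\Delta))$ requests. Summing the sample sizes gives the stated sample bound.

### Step 5: Phase I

Choose countably many charts whose open balls cover the regular points. On $\mathcal E$, we have $\theta\in Q_t$. So any output in Phase I is correct, and any announced chart contains $\theta$. Phase I ends at the latest when $2^{1-t}<\Delta(\theta)$. Hence the algorithm is $\delta$-PAC.

A given regular point $\theta^\circ$ lies in one of the open balls. So on some neighborhood $U$ of it, Phase I ends on $\mathcal E$ by a fixed time $t_0$. It then costs $O(1)$ bits and $O(\log(2/\delta))$ pulls. Shrink $U$ so that each of the first $t_0$ closed balls that meets $U$ contains $\theta^\circ$. The announced chart is then one of finitely many, and its ranks are $\kappa_i(\theta^\circ)$. Steps 3 and 4 complete the proof. ∎

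## Appendix B: Proof of Theorem 2

Write $\kappa=\kappa_I(\theta^\circ)$ and $\Gamma=\{s=g(x,v)\}$. Formula (2) holds for $I$ as well. Keep $s$, together with $\kappa$ coordinates of $x$ and $\kappa-1$ coordinates $z$ of $v$, chosen so that $x\mapsto(g,g_z)$ is a local diffeomorphism. Freeze all other coordinates.

On sufficiently small closed cubes $X\subset\mathbb R^\kappa$ and $Z\subset\mathbb R^{\kappa-1}$,
$$|(g,g_z)(x,z)-(g,g_z)(x',z)|\ge c|x-x'|.\tag{12}$$
Choose an interval $S$ that contains $g(X\times Z)$ in its interior, with $X\times S\times Z$ inside $U$. If $\kappa=1$, then $Z$ is a point.

We use Bernoulli arms and label the two answers by $\operatorname{sign}(g-s)$. We may assume that $\Delta$ is small. Put $\epsilon=C_0\Delta$, with $C_0$ so large that $|g-s|\ge\epsilon$ implies a gap of at least $\Delta$.

### Step 1: A protocol is a low-rank kernel

Let $\omega$ be the shared randomness. Let $M_\omega(x;s,z)$ be the expected output given $\omega$. We count the output as 0 if the algorithm does not stop with one of the two answers, or if it exceeds a budget in $I$.

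Fix the transcripts on the links in $I$. Whether the clients in $I$ would produce their part depends only on their own rewards and coins. Whether the other parties would produce their part, and a given output, depends only on theirs. So each tuple of transcripts contributes a function of $x$ times a function of $(s,z)$. Hence $M_\omega$ has rank at most
$$R=2^{N+\sum_{i\in I}b_i}.$$
Also $|M_\omega|\le1$, and feasibility gives
$$\mathbb E_\omega\big|M_\omega-\operatorname{sign}(g-s)\big|\le2\delta\quad\text{wherever }|g-s|\ge\epsilon.\tag{13}$$

### Step 2: An oscillating test kernel

Put $\gamma=(1-2\delta_0)/4$. Let $\psi_0$ be smooth, odd and supported in $\{1\le|t|\le2\}$, with $t\psi_0(t)\ge0$ and $\|\psi_0\|_1=1$. For large $T$, define coefficients $c_j$ and a function $\psi$ by
$$\sum_jc_j\xi^j=\prod_{k=1}^{\kappa}\big(1-\xi/T^k\big),\qquad\psi(t)=\sum_jc_jT^{-j}\psi_0(t/T^j).$$
The $k$-th moment of $\psi$ is that of $\psi_0$ multiplied by $\sum_jc_jT^{jk}$. So the moments of orders $0,\dots,\kappa$ vanish. For large $T$, we also have $\|\psi-\psi_0\|_1\le\gamma$.

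Let $\chi\ge0$ be smooth and supported in the interior of $Z$, with $\operatorname{vol}(X)\int\chi=1$. Define
$$K(x;s,z)=\frac{\chi(z)}{\epsilon}\,\psi\Big(\frac{g(x,z)-s}{\epsilon}\Big).$$
By (13),
$$\mathbb E_\omega\langle M_\omega,K\rangle\ge1-2\delta_0-\gamma=3\gamma.\tag{14}$$

**Lemma 3.** *The integral operator with kernel $K$ satisfies $\|K\|_{\rm op}^2\le C\epsilon^{\kappa-1}$.*

*Proof.* Let $\phi(t)=\int\psi(\tau+t)\psi(\tau)\,d\tau$. By the vanishing moments, $\phi$ has compactly supported antiderivatives $\phi_1,\dots,\phi_{\kappa+1}$ of successive orders. Put $\phi_0=\phi$.

For $x\ne x'$, set
$$\lambda=\frac{|x-x'|}{\epsilon},\qquad e(z)=\frac{g(x,z)-g(x',z)}{|x-x'|}.$$
The Gram kernel of $K$ is
$$W(x,x')=\frac1\epsilon\int\chi(z)^2\phi(\lambda e(z))\,dz.$$
The derivatives of $e$ of each order are bounded uniformly in $x$ and $x'$. By (12), $|e|+|\nabla e|\ge c$. On the supports of the functions $\phi_j(\lambda e)$ we have $|e|\le C/\lambda$. So for large $\lambda$, $|\nabla e|\ge c/2$ there.

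If $\kappa=1$, this means that $W=0$ for large $\lambda$. Otherwise, integrate by parts $\kappa+1$ times using
$$\phi_j(\lambda e)=\frac1\lambda\,\frac{\nabla e}{\|\nabla e\|_2^2}\cdot\nabla\big[\phi_{j+1}(\lambda e)\big].$$
In both cases, $|W(x,x')|\le C\epsilon^{-1}(1+\lambda)^{-\kappa-1}$. Therefore $\sup_x\int|W(x,x')|\,dx'\le C\epsilon^{\kappa-1}$, and Schur's test applies. ∎

### Step 3: Removing low frequencies

Fix a slightly smaller interval $S'$, at positive distance from the endpoints of $S$, that still contains $g(X\times Z)$ in its interior. For a constant $T'$ and for $s\in S'$, put
$$M'_\omega(x;s,z)=M_\omega(x;s,z)-\frac1{2T'\epsilon}\int_{-T'\epsilon}^{T'\epsilon}M_\omega(x;s+t,z)\,dt.$$
The filter acts only on $s$, so $M'_\omega$ has rank at most $R$.

Since $\int\psi=0$, we can choose $T'$ so that
$$\Big\|\psi*\tfrac1{2T'}\mathbf 1_{[-T',T']}\Big\|_1\le\gamma.$$
Then $|\langle M_\omega-M'_\omega,K\rangle|\le\gamma$, and (14) gives $\mathbb E_\omega\langle M'_\omega,K\rangle\ge2\gamma$.

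The filter has norm at most 2 on $L^2$. It annihilates $\operatorname{sign}(g-s)$ wherever $|g-s|>T'\epsilon$. So (13) gives $\mathbb E_\omega\|M'_\omega\|_2^2\le C(\delta+\epsilon)$.

The trace norm of a kernel of rank at most $R$ is at most $\sqrt R$ times its $L^2$ norm. Hence
$$2\gamma\le\sqrt R\,\|K\|_{\rm op}\,\mathbb E_\omega\|M'_\omega\|_2\le C\sqrt{R\,\epsilon^{\kappa-1}(\delta+\epsilon)}.$$
Taking logarithms proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We need a version of the prefix-hashing comparison of [11] with a sharp dependence on $\delta$.

**Lemma 4.** *For every integer $m\ge1$, two parties with shared randomness can compare distinct $n$-bit integers with error at most $\delta/2$, using at most $(1+1/m)\log(1/\delta)+n/m+O_m(1)$ bits.*

*Proof.* Split the integers into $m$ blocks, most significant first, and set $j=m$. Repeat the following test $m^2+m$ times. The first party sends $t$ fresh random parities of its first $j-1$ blocks. The second replies with one bit saying whether they match its own. On a mismatch, both decrease $j$ by one. At the end, the first party sends block $j$.

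The first $j$ blocks always differ, and the comparison is correct if $j$ ends at the first differing block. Otherwise, every test was made on unequal prefixes, and at least $m^2$ tests missed the difference. This has probability at most $2^{m^2+m}2^{-tm^2}$. Take $t=\lceil(\log(2/\delta)+m^2+m)/m^2\rceil$. The cost is $(m^2+m)(t+1)+\lceil n/m\rceil$. ∎

*Proof of Theorem 3.* If $\delta\le\Delta$, use Theorem 1. So assume $\delta>\Delta$, and let $i=1$. We use the maps of Appendix A. Let $U$ be the ball of radius $\rho/2$ around $\theta^\circ$. We may assume $\Delta\le\rho/2$.

The clients first estimate their means to accuracy $\Delta/2$, with total failure probability at most $\delta/2$. On success, the estimate has the same answer as the true instance. Rename it $\theta$. Then $|\theta-\theta^\circ|\le\rho$, and $|F(\theta)|\ge\Delta/2$ by (1).

By Lemma 1(ii) and the identity $A_1(\sigma_1,z_1)=u_1$, the derivative $\partial_{u_1}(F\circ\sigma)$ is nonzero at the origin. So the equation $F(\sigma(z,u,p))=0$ can be solved smoothly for $u_1$. Call the solution $\bar u(z,u_{-1},p)$.

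Run Phase II without its stopping test, with one change: client 1 withholds $u_1$, and the server substitutes $\bar u$. Let $T_\theta(z)$ be the resulting probe update when nothing is rounded. It is smooth, and $T_{\theta^\circ}\equiv0$ by (5). So on a fixed ball around 0, both $T_\theta$ and its derivative are bounded by $C\rho$. For small $\rho$ it is a contraction, with a fixed point $z^*$ satisfying $|z^*|\le C\rho$.

By (8), $\zeta(\theta)$ is a fixed point of $T_{\pi\theta}$. Hence
$$|z^*-\zeta(\theta)|\le C|F(\theta)|.$$
With rounding, we have $|z^{k+1}-z^*|\le C\rho|z^k-z^*|+Ch_{k+1}$. If $C\rho\le q/2$, induction gives $|z^k-z^*|\le2Ch_k$. So the offset bounds in Step 4 of Appendix A still hold.

Stop at the first $k$ with $h_k^2\le c\Delta$. For small $q$, link 1 has carried at most $(\kappa_1-1+\eta/2)\log(1/\Delta)+O(1)$ bits, because $u_1$ was never sent. The other links are within their budgets.

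Now consider the surrogate $\tilde\theta$ that uses the withheld value $u_1=A_1(\theta_1,z_1^k)$. For small $c$ and $\rho$, (6) gives
$$|F(\tilde\theta)-F(\theta)|\le\tfrac12|F(\theta)|+C\big(h_k^2+F(\theta)^2\big)\le\tfrac34|F(\theta)|.$$
So $F(\tilde\theta)$ has the correct sign and size at least $\Delta/8$. It follows that $|u_1-\bar u|\ge c\Delta$, and that the sign of $u_1-\bar u$ determines the answer.

Client 1 knows $u_1$, and the server knows $\bar u$. They round these to distinct integers of $\log(1/\Delta)+O(1)$ bits and apply Lemma 4 with $m\ge4/\eta$. Since $\delta>\Delta$, this costs at most $\log(1/\delta)+(\eta/2)\log(1/\Delta)+O(1)$ bits.

If $N=2$, then $\kappa_1=\kappa_2$ by transposition. Client 2 plays the server's role, the actual server relays messages, and client 2 reports the answer. Both links then meet the smaller budget. ∎

## Appendix D: Proof of Theorem 4

### D.1 Separable points

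Near a separable point, a gap of at least $\Delta$ implies $|\sum_i\varphi_i(\theta_i)|\ge c\Delta$. Each client estimates and rounds its score to accuracy $c\Delta/(2N)$. It remains to find the sign of a sum of $N$ integers with $n=O(\log(1/\Delta))$ bits each.

Viola [12] gives a public-coin protocol for this task with error $1/100$ and $O(N\log N\cdot\log n)$ bits, for $N\le n^{O(1)}$. Relaying it through the server and repeating it a constant number of times proves the first claim.

### D.2 An estimate for three clients

Let $\psi_0$ be as in Appendix B, and put $\psi_\epsilon(t)=\epsilon^{-1}\psi_0(t/\epsilon)$.

**Lemma 5.** *Let $g$ be smooth near a closed square $Q\subset\mathbb R^2$, with $g_x$ and $g_y$ nowhere zero. Put $\ell=\ln|g_x/g_y|$, and suppose that $\ell_{xy}$ is nowhere zero on $Q$. Then for all measurable $f_1,f_2,f_3$ bounded by 1,*
$$\Big|\int_Qf_1(x)f_2(y)\,(f_3*\psi_\epsilon)(g(x,y))\,dx\,dy\Big|\le C\epsilon^{1/168}.$$

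*Proof.* Put $\tau=\epsilon^{1/168}$, and tile $Q$ by squares $J\times J'$ of side $h\asymp\epsilon^{2/3}$. On each tile, replace $g$ by its tangent plane $g_0+\alpha x+\alpha'y$, with coordinates measured from the center. Since $f_3*\psi_\epsilon$ is $C/\epsilon$-Lipschitz, the error is $O(h^2/\epsilon)=O(\epsilon^{1/3})$.

On a given tile, we may truncate $f_3$ to an interval of length $O(h)$, so that $\|\hat f_3\|_2^2\le Ch$. Let $P_J(\xi)$ be the mean of $f_1(x)e^{\mathrm i\xi x}$ over $J$, and define $P'_{J'}$ likewise from $f_2$. These functions are bounded by 1, are $h$-Lipschitz, and have squared $L^2$ norm at most $2\pi/h$. The mean of the integrand over the tile is
$$\frac1{2\pi}\int\hat f_3(\lambda)\,\hat\psi_0(\epsilon\lambda)\,e^{\mathrm i\lambda g_0}P_J(\lambda\alpha)P'_{J'}(\lambda\alpha')\,d\lambda.$$

Call the tile *resonant* if some $\lambda$ with $|\lambda|\ge\tau/\epsilon$ has both $|P_J(\lambda\alpha)|>\tau$ and $|P'_{J'}(\lambda\alpha')|>\tau$. We have $|\hat\psi_0(\xi)|\le\min\{1,2|\xi|\}$. So on a non-resonant tile, the last integrand is at most $2\tau|\hat f_3|(|P_J|+|P'_{J'}|)$ in absolute value. By Cauchy–Schwarz, the mean is $O(\tau)$.

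It remains to bound the total area $\mu$ of the resonant tiles. By the Lipschitz and $L^2$ bounds, a maximal $(\tau/h)$-separated subset of $\{|P_J|>\tau\}$ has at most $C\tau^{-3}$ points. The same holds for $P'_{J'}$.

On a resonant tile, $\lambda\alpha$ and $\lambda\alpha'$ are within $\tau/h$ of such points $\xi$ and $\xi'$, and both have size at least $c\tau/\epsilon$. Since $\epsilon/h\asymp\epsilon^{1/3}$, throughout that tile we have
$$\ell=\ln|\xi|-\ln|\xi'|+O(\epsilon^{1/3}).$$

Choose one such point at random for each $J$ and each $J'$. For some outcome, there is a set of area at least $c\mu\tau^6$ on which $\ell$ is within $C\epsilon^{1/3}$ of a function of $x$ plus a function of $y$. By two applications of Cauchy–Schwarz, the quadruples $(x,x',y,y')$ with all four corners in this set have measure at least $c(\mu\tau^6)^4$.

For each such quadruple, the alternating sum of $\ell$ over the corners gives $|x-x'||y-y'|\le C\epsilon^{1/3}$. These quadruples therefore have measure at most $C\epsilon^{1/6}$. Hence $\mu\le C\tau^{-6}\epsilon^{1/24}=C\tau$. ∎

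### D.3 Non-separable points

Discard the clients on which $F$ does not depend, and let $N$ denote the number that remain. If $N=1$, the point is separable. Otherwise, shrink $U$ so that all $\nabla_{\theta_i}F$ are nonzero on it. If $\kappa_I\ge2$ for some $I$ at some point of $\Gamma\cap U$, Theorem 2 gives the claim. So assume that every $\kappa_I$ equals 1 there.

There are then no probes. By (6), $F(\sigma(A(\theta)))$ has the same sign as $F(\theta)$. It therefore suffices to study the instances $\sigma(t)$, in which client $i$ holds one scalar $t_i$. If their boundary is separable, then so is $\Gamma$.

Write their boundary as $t_N=g(t_1,\dots,t_{N-1})$. All partial derivatives $g_j$ are nonzero. The new bordered matrices are the old ones multiplied by Jacobians, so all ranks are still 1. If $N=2$, this boundary is separable.

**Case $N\ge4$.** For $j\ne k$, put $\Lambda_{jk}=g_{jk}/(g_jg_k)$. Formula (2) for $I=\{j,k\}$ gives $g_jg_{kl}=g_kg_{jl}$ for distinct $j,k,l<N$. Thus $\Lambda_{kl}=\Lambda_{jl}$, and all the $\Lambda_{jk}$ equal a single function $\Lambda$. Differentiating $g_{jk}=\Lambda g_jg_k$ gives
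$$g_{jkl}=(\partial_l\Lambda)g_jg_k+2\Lambda^2g_jg_kg_l.$$
By symmetry in the indices, $\nabla\Lambda$ is parallel to $\nabla g$. So locally $\Lambda=\lambda(g)$ for a smooth function $\lambda$.

Choose $\Xi$ with $\Xi''=-\lambda\Xi'$ and $\Xi'\ne0$. All mixed derivatives of $\Xi(g)$ vanish, so it is a sum of functions of one variable. The equation $\Xi(g)-\Xi(t_N)=0$ shows that the boundary is separable.

**Case $N=3$.** Put $\ell=\ln|g_1/g_2|$. If $\ell_{12}$ vanishes near the origin, then $g_1/g_2=\varphi_1'(t_1)/\varphi_2'(t_2)$ for suitable $\varphi_1,\varphi_2$. So $g$ is an invertible function of $\varphi_1+\varphi_2$, and the boundary is separable.

A non-separable point therefore leaves only the case $N=3$ with $\ell_{12}\ne0$ on some small square $Q$, which we may take arbitrarily near the origin. Define $\epsilon$ and $M_\omega$ as in Appendix B, now truncating at all three budgets. The same factorization shows that $M_\omega$ is a sum of at most $2^{3+\sum_ib_i}$ products $f_1(t_1)f_2(t_2)f_3(t_3)$, with each factor bounded by 1.

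Integrate $M_\omega$ against $\psi_\epsilon(g-t_3)$ and average over $\omega$. By (13) and Lemma 5,
$$(1-2\delta)\operatorname{area}(Q)\le C\,2^{\sum_ib_i}\,\epsilon^{1/168}.$$
Taking logarithms proves the second claim. ∎

## Appendix E: Proof of Theorem 5

Let $\mathcal E$ be the event that all honest estimates have their requested accuracy. Each estimate uses fresh samples, so $\mathbb P(\mathcal E)\ge1-\delta$ whatever the adversary does.

On $\mathcal E$, every honest report is within one third of its tolerance. Each group has at least $f+1$ honest members, and their reports differ pairwise by at most two thirds of the tolerance. So the server never waits forever.

Any set of $f+1$ reports that the server accepts contains an honest one. The report it uses is therefore within the full tolerance, and an accepted one-bit report is correct. This is all that Steps 3 and 5 of Appendix A require.

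Each honest client encodes its reports relative to its own earlier reports. So Step 4 applies to its link unchanged. ∎
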